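# Fundamental Limits of the Restricted Orthogonal Projection Property in the Co-Sparse Analysis Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peleg and Elad tied the success of thresholding in the co-sparse analysis model to two properties of the dictionary $\Omega\in\mathbb R^{p\times d}$: linear dependencies among its rows, and the constant $\alpha_r$ of the Restricted Orthogonal Projection Property (ROPP), where $r$ is the dimension of the signal subspace. We determine how large this constant can be and what a large value forces. For $d\le p\le d^2/(2r)$, the best ROPP constant over all dictionaries without parallel rows is of order $\sqrt{d/p}$. Once $\alpha_r^2\ge 36r/d$, a dictionary with $p\ge 2d$ must have a linear dependency among $O(\alpha_r^{-4})$ rows, whatever the dimension. In the same range the model has at most $(700d/r)^{2\pi r/\alpha_r^2}$ subspaces, so the oracle denoising error can be matched up to a factor $O(\alpha_r^{-2}\log(d/r))$. No assumption is made on the frame bounds of $\Omega$. For $r=1$ the first result says that a matrix with the $\delta$-distance property of linear programming has $O(d/\delta^2)$ non-parallel rows, which is tight for $\delta\ge d^{-1/2}$.

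## I. Introduction

A recovery guarantee is useful only if some dictionaries satisfy its hypothesis. In the synthesis model of sparse representations, this question is well understood. Guarantees are stated in terms of measures such as the mutual coherence, and the Welch bound [1] tells us how good the coherence of a dictionary of a given size can be.

The analysis model [2], [3] describes a signal $x\in\mathbb R^d$ by the rows of a dictionary $\Omega\in\mathbb R^{p\times d}$ that are orthogonal to it. These rows confine $x$ to a subspace of small dimension $r$. Peleg and Elad [4] studied the recovery of this set of rows by thresholding. They found that it helps to have many linear dependencies among the rows. It also helps if each row outside a dependent set is far from the span of that set, a requirement they named the ROPP. They asked whether the two properties are related, examined this numerically for $18\times9$ dictionaries, and proposed both as objectives for dictionary design.

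The goal of this paper is to find the limits of such a design. Our main result is a Welch-type bound: every dictionary without parallel rows satisfies
$$\alpha_r^2\le\max\left\{\frac{1600\,d}{p},\ \frac{18\,r}{d}\right\}.$$
It is attained up to a constant factor whenever $p\le d^2/(2r)$. We then use it to show that the two properties are related, because a redundant dictionary with a large ROPP constant must have short linear dependencies. Finally, we show that a large ROPP constant limits the number of subspaces in the model, which yields guarantees for denoising and for exact pursuit.

Section II sets up the model and two operations that preserve the ROPP. Section III presents the dictionaries that attain our bounds. Section IV proves the bounds and returns to these examples. Section V discusses related work, and Section VI concludes.

## II. The Analysis Model and its Dictionary

### A. Basic Properties of the Analysis Model

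Throughout, the rows $w_1,\dots,w_p$ of $\Omega$ have unit norm, span $\mathbb R^d$, and are pairwise non-parallel. The last assumption is needed, since repeating a row changes neither the model nor the ROPP.

A *flat* is a subspace spanned by rows. Let $1\le r<d$. If $U$ is a flat of dimension $d-r$, then $V=U^\perp$ is an *analysis subspace* of dimension $r$. Its *co-support* is $\Lambda=\{j:w_j\in U\}$ and its *co-sparsity* is $\ell=|\Lambda|$. We write $N_r$ for the number of analysis subspaces of dimension $r$. The *spark* is the smallest number of linearly dependent rows.

**Definition 1** ([4]). The ROPP constant is
$$\alpha_r=\min\{\operatorname{dist}(w_j,U):\ U\text{ a flat of dimension }d-r,\ w_j\notin U\}.$$

Equivalently, $\|P_Vw_j\|\ge\alpha_r$ for every $j\notin\Lambda$, where $P_V$ is the orthogonal projection onto $V$.

### B. Deletion and Contraction

The proofs modify the dictionary, so we need a form of the ROPP that survives modification. A finite family of vectors is *simple* if its members are non-zero and pairwise non-parallel. Its *rank* is the dimension of its span.

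A family is *$\alpha$-separated*, for $0<\alpha\le1$, if its members have norm at most $1$ and the distance from any member to the span of any subfamily is either $0$ or at least $\alpha$.

To *contract* a set of members is to project the whole family onto their orthogonal complement, without renormalizing. A *minor* is a family obtained by contractions and deletions. A *vertex* of a family of rank $\rho$ is a non-zero vector in its span that is orthogonal to a subfamily of rank $\rho-1$.

**Lemma 1.**

1. We have $\alpha_1\le\alpha_2\le\cdots$. The rows of $\Omega$ are $\alpha_1$-separated, and the rows in the co-support of an $r$-dimensional analysis subspace are $\alpha_r$-separated.
2. Every minor of an $\alpha$-separated family is $\alpha$-separated.
3. If $x$ is a vertex of an $\alpha$-separated family and $w$ is a member, then $w^Tx=0$ or $|w^Tx|\ge\alpha\|x\|$.

*Proof.* Let $U$ be a flat of dimension at most $d-r$, and let $w_j\notin U$. Choose a basis of rows containing $w_j$ and a basis of $U$. Omitting $w_j$ and $r-1$ other rows outside $U$ leaves a flat of dimension $d-r$ that contains $U$ and misses $w_j$. Hence $\operatorname{dist}(w_j,U)\ge\alpha_r$, which gives part 1.

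If $P$ projects onto $S^\perp$, then $\operatorname{dist}(Pw,PU)=\operatorname{dist}(w,U+S)$. This gives part 2.

In part 3, $|w^Tx|/\|x\|$ is the distance from $w$ to the span of the subfamily that defines $x$. ∎

## III. Dictionaries with a Large ROPP Constant

Both constructions below use orthogonal sums of dictionaries. A vertex of such a sum lies in a single summand, so $\alpha_1$ of the sum is the smallest $\alpha_1$ of a summand.

### A. Difference Dictionaries

Take a connected graph on $q$ nodes. Use the rows $(e_a-e_b)/\sqrt2$, one for each edge, on the space of zero-mean signals. An analysis subspace consists of the signals that are constant on each part of a partition into connected parts. For an edge joining two parts $A$ and $A'$,
$$\|P_Vw\|^2=\frac12\left(\frac1{|A|}+\frac1{|A'|}\right)\ge\frac2q .\tag{1}$$
The complete graph has redundancy $p/d=q/2$. For even $q$, an orthogonal sum of copies of it is therefore a tight frame with $\alpha_1^2=d/p$.

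**Proposition 1.** For all $d\le p\le d(d+1)/2$ there is a $p\times d$ dictionary with $\alpha_r^2\ge d/(3p)$ for every $r$.

*Proof.* Let $q=1+\min\{d,\lceil4p/d\rceil\}$. Take $\lfloor d/(q-1)\rfloor$ orthogonal copies of the complete-graph dictionary, and an orthonormal basis of the remaining dimensions.

If $q-1=d$, there are $d(d+1)/2\ge p$ rows. Otherwise the copies occupy at least $d/2$ dimensions and have at least $dq/4\ge p$ rows. Delete the surplus rows while keeping a basis. Since $q\le 6p/d$, Eq. (1) and Lemma 1 give the claim. ∎

### B. Equal-Sum Dictionaries

**Proposition 2.** For integers $r\ge1$ and $m,L\ge2$ there is a dictionary with $d=r(m(L-1)+1)$, $\alpha_r^2\ge1/m$ and $N_r\ge L^{rm}$.

*Proof.* Let $Z$ be the space of vectors made of $m$ groups of $L$ entries in which all groups have the same sum. As rows, take the normalized projections of the coordinate vectors onto $Z$.

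The vertices are the non-zero elements of $Z$ with minimal support. Up to scaling there are two kinds: a difference of two coordinate vectors in one group, and a vector with a single $1$ in each group. For any two coordinates, some vertex vanishes on the second but not on the first, so no two rows are parallel. The non-zero entries of a unit vertex have magnitude at least $1/\sqrt m$, so $\alpha_1^2\ge1/m$.

Now take the orthogonal sum of $r$ copies. Choosing a vertex of the second kind in each copy gives $L^{rm}$ different analysis subspaces of dimension $r$. ∎

## IV. Theoretical Study of the ROPP

Section IV-A proves the bound on the redundancy. Section IV-B derives the existence of short dependencies from it. Section IV-C counts the analysis subspaces and revisits the examples.

### A. The Optimal ROPP Constant

We first show that every redundant family has a vertex whose analysis representation is large compared with its smallest non-zero entry. Call a vertex $x$ *normalized* if the smallest non-zero value of $|w_j^Tx|$ equals $1$.

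**Lemma 2.** A simple family $w_1,\dots,w_n$ of rank $\rho\ge1$ has a normalized vertex $x$ with
$$\sum_{j}|w_j^Tx|\ge\frac{n^2}{2\rho^2}.$$

*Proof.* Work in the span of the family. Put $F(y)=\sum_j|w_j^Ty|$, and let $M$ be the maximum of $F$ over the normalized vertices. Let $Y$ be a random vector with density proportional to $e^{-F}$, and write $Y_j=w_j^TY$. We estimate the probability that $\min_j|Y_j|$ is small in two ways.

The hyperplanes $w_j^\perp$ cut the space into open cones. The closure of such a cone $C$ is pointed, and its extreme rays are vertices. It therefore contains $\rho$ linearly independent normalized vertices. Let $u$ be their sum.

Each $w_j$ has a non-zero inner product with at least one of these vertices, and all its non-zero inner products have the sign that $w_j$ takes on $C$. Hence for $t>0$,
$$C+tu\subseteq C\cap\{y:\min_j|w_j^Ty|>t\}.$$
The function $F$ is linear on the closure of $C$, and $F(u)\le\rho M$. Thus
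$$\Pr\{Y\in C+tu\}\ge e^{-t\rho M}\Pr\{Y\in C\}.$$
Summing over the cones gives
$$\Pr\{\min_j|Y_j|\le t\}\le t\rho M.\tag{2}$$

Marginals of a log-concave density are log-concave [5]. So the density $f_j$ of $Y_j$ is even, continuous, and maximal at $0$. Since $w_i$ and $w_j$ are not parallel, each pair $(Y_i,Y_j)$ has a bounded density. By inclusion–exclusion, the left side of (2) equals $2t\sum_jf_j(0)+o(t)$ as $t\to0$. Therefore
$$\rho M\ge2\sum_jf_j(0).$$

A density bounded by $f_j(0)$ satisfies $\mathbb E|Y_j|\ge1/(4f_j(0))$. Differentiating the identity $\int e^{-\lambda F}=\lambda^{-\rho}\int e^{-F}$ at $\lambda=1$ gives $\sum_j\mathbb E|Y_j|=\rho$. By the Cauchy–Schwarz inequality,
$$\rho M\ge\frac12\sum_j\frac1{\mathbb E|Y_j|}\ge\frac{n^2}{2\rho}.\qquad∎$$

**Corollary 1.** If a simple $\alpha$-separated family of $n$ vectors has rank $\rho$ and satisfies $\sum_jw_jw_j^T\preceq BI$, then
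$$\frac{n^2}{2\rho^2}\le\frac B{\alpha^2}.$$
In particular, every unit-norm tight frame without parallel rows has $\alpha_1^2\le2d/p$.

*Proof.* A normalized vertex has $\|x\|\le1/\alpha$ by Lemma 1. Its non-zero inner products have magnitude at least $1$, so
$$\sum_j|w_j^Tx|\le\sum_j(w_j^Tx)^2\le B/\alpha^2.$$
Apply Lemma 2. For a tight frame, $B=p/d$. ∎

Together with Section III-A, this determines the best value of $\alpha_1^2$ for tight frames of the sizes considered there within a factor of two. A general dictionary is harder, since $B$ may be of order $p$. We cannot precondition it, because that changes the ROPP. Instead we lower $B$ by contracting a small number of rows.

Contraction can make other rows parallel, so we must control how many are lost. For a member $w$ of a simple family, let $L(w)$ be the number of members lost when we contract $w$, delete it, and keep one member of each parallel class.

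**Lemma 3.** Let $k$ be a positive integer. Suppose that in a non-empty simple family, every subfamily of rank $s$ has at most $ks$ members. Then the average of $L(w)$ over the family is less than $2k$.

*Proof.* Let the family have $n$ members and span $\mathbb R^\rho$. By the Rado–Horn theorem [6], the hypothesis allows us to split it into $k$ linearly independent sets. Complete each set to a basis, obtaining $k\rho$ vectors $v$. For an invertible matrix $A$, define
$$f(A)=\sum_v\log\|Av\|-k\log|\det A|,\qquad u_v=\frac{Av}{\|Av\|},\qquad M_A=\sum_vu_vu_v^T .$$
Hadamard's inequality, applied to each basis, shows that $f$ is bounded below. For symmetric $H$ with $\|H\|\le1/2$,
$$f((I+H)A)=f(A)+\operatorname{tr}\big(H(M_A-kI)\big)+O(\|H\|^2),$$
with a constant independent of $A$. If $\|M_A-kI\|$ were bounded away from zero, we could decrease $f$ by a fixed amount indefinitely. So for every $\eta>0$ some $A$ has $M_A\preceq(k+\eta)I$.

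For this $A$, let $u_1,\dots,u_n$ be the unit vectors that come from the original members, and put $G=\sum_ju_ju_j^T$. Then
$$\sum_{i\ne j}(u_i^Tu_j)^2=\operatorname{tr}G^2-n\le(k+\eta-1)n .$$
Consider a plane $\Pi$ containing exactly $n_\Pi\ge2$ members. Their Gram matrix has rank $2$ and trace $n_\Pi$, so they contribute at least $n_\Pi^2/2-n_\Pi$ to the left side. Each pair of members lies in exactly one plane. Letting $\eta\to0$ gives
$$\sum_\Pi n_\Pi(n_\Pi-2)\le2(k-1)n.$$
Finally, $L(w)=1+\sum_{\Pi\ni w}(n_\Pi-2)$, so the average of $L$ is at most $2k-1$. ∎

The next lemma decides which rows to contract. Fix $B>3$. We maintain a subspace $E$ and a family $T$ of *accepted* vectors in $E$, initially empty. On $E$, define
$$Q=I-\frac1B\sum_{v\in T}vv^T.$$
To *test* a non-zero $w\in E$ with $\|w\|\le1$ means the following.

- If $w^TQ^{-1}w\le3$, add $w$ to $T$.
- Otherwise contract $w$: replace $E$ by $E\cap w^\perp$ and project all vectors onto it.

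Members of $T$ may be deleted between tests.

**Lemma 4.** Let $m>0$ and $B=3(1+n/m)$. During any sequence of at most $n$ tests, $Q$ stays positive definite and at most $m$ contractions occur.

*Proof.* The potential $\Phi=-\log\det Q$ starts at $0$. It is non-negative as long as $Q\succ0$, because $Q\preceq I$. Put $\tau=w^TQ^{-1}w$.

An acceptance has $\tau\le3<B$, so it keeps $Q$ positive definite and multiplies $\det Q$ by $1-\tau/B$. Thus it raises $\Phi$ by at most $3/(B-3)=m/n$.

A contraction replaces $Q$ by its compression to $w^\perp$. By Cramer's rule, this multiplies $\det Q$ by $\tau/\|w\|^2>3$. Thus it lowers $\Phi$ by more than $1$.

Deletions do not raise $\Phi$. The total increase is at most $m$, so there are at most $m$ contractions. ∎

We can now remove the frame bound from Corollary 1.

**Theorem 1.** A simple $\alpha$-separated family of rank $\rho$ has at most $800\rho/\alpha^2$ members.

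The ratio of size to rank is thus bounded by a function of $\alpha$ alone. The proof passes to a densest minor, and then uses Lemmas 3 and 4 to extract from it a family that is still dense and has a small frame bound.

*Proof.* Let $k$ be the least positive integer such that every simple minor of rank $s$ has at most $ks$ members. It suffices to show that $k\le800/\alpha^2$, so assume $k\ge2$.

Choose a simple minor with $n$ members and rank $s$ such that $n>(k-1)s$. Set
$$m=\frac n{8k},\qquad B=3(8k+1).$$
Let $J$ be the current family, initially this minor, and let $T\subseteq J$ be its accepted members.

As long as some $w\in J\setminus T$ has $L(w)\le4k$, with $L$ computed in $J$, test such a $w$. After a contraction, delete the zero vector and all but one member of each parallel class, from both $J$ and $T$. In this way $J$ is always a simple minor of the original family.

No member is tested twice. By Lemma 4 there are at most $m$ contractions, and together they remove at most $4km=n/2$ members. When the process stops, every member of $J\setminus T$ has $L(w)>4k$. By Lemma 3, such members make up less than half of $J$. Hence $|T|\ge n/4$.

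The family $T$ is simple and $\alpha$-separated, has rank at most $s$, and satisfies $\sum_{v\in T}vv^T\preceq BI$. Corollary 1 gives
$$\frac{(k-1)^2}{32}\le\frac{3(8k+1)}{\alpha^2}.$$
Since $(k-3)(8k+1)\le8(k-1)^2$, we obtain $k\le3+768/\alpha^2\le800/\alpha^2$. ∎

Theorem 1 applies directly to $\alpha_1$. To reach $\alpha_r$, which may be much larger, we look for a co-support that contains most of the rows.

**Lemma 5.** Let $w_1,\dots,w_n$ have norm at most $1$, and let $m>0$. There is a subspace $S$, spanned by at most $m$ of these vectors, such that
$$\sum_j(w_j^Tx)^2\le3\left(1+\frac nm\right)\|x\|^2\qquad\text{for all }x\perp S.$$

*Proof.* Test the current projection of each vector in turn, skipping those that are zero. Let $S$ be the span of the contracted vectors. Every vector that was not accepted lies in $S$, so the claim follows from Lemma 4. ∎

**Lemma 6.** If $r\le d/2$, there is an $r$-dimensional analysis subspace whose co-sparsity satisfies
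$$\ell\ge p\left(1-\frac{9r}{d\,\alpha_r^2}\right).$$

*Proof.* Apply Lemma 5 to the rows with $m=d/2$, and note that $3(1+2p/d)\le9p/d$. Extend $S$ to a flat $U$ of dimension $d-r$, and put $V=U^\perp$. Summing the bound of Lemma 5 over an orthonormal basis of $V$ gives
$$(p-\ell)\alpha_r^2\le\sum_j\|P_Vw_j\|^2\le9rp/d.\qquad∎$$

**Theorem 2.** Every $p\times d$ dictionary satisfies $\alpha_1^2\le800d/p$ and, for all $1\le r<d$,
$$\alpha_r^2\le\max\left\{\frac{1600\,d}p,\ \frac{18\,r}d\right\}.$$
Consequently, for $d\le p\le d^2/(2r)$,
$$\frac d{3p}\le\max_\Omega\ \alpha_r^2(\Omega)\le\frac{1600\,d}p .$$

In this range the order of the optimum does not depend on $r$, and the complete-graph blocks of Section III-A attain it.

*Proof.* The first claim is Theorem 1 applied to the rows of $\Omega$.

Suppose $\alpha_r^2>18r/d$. Then $r\le d/2$, and Lemma 6 gives a co-support with at least $p/2$ rows. These rows form a simple $\alpha_r$-separated family of rank less than $d$, by Lemma 1. Theorem 1 gives $p/2\le800d/\alpha_r^2$, which is the second claim.

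If $p\le d^2/(2r)$, then $18r/d\le9d/p$, and Proposition 1 supplies the lower bound. ∎

### B. The ROPP Forces Linear Dependencies

Lemma 6 already links the two dictionary properties. If $\alpha_r^2\gg r/d$, some signals are orthogonal to almost all rows. The next theorem shows that there must also be dependencies among very few rows.

**Theorem 3.** Suppose $p\ge2d$ and $\alpha_r^2\ge36r/d$. Then the spark of $\Omega$ is at most $C/\alpha_r^4$, where $C$ is a universal constant.

The bound does not involve the dimension. A sequence of twice-redundant dictionaries whose spark tends to infinity must therefore have $\alpha_r\to0$ whenever $r=o(d)$.

*Proof.* Write $\alpha=\alpha_r$. Lemma 6 gives a co-support with $n\ge3p/4\ge3d/2$ rows. They form a simple $\alpha$-separated family of some rank $\rho\le2n/3$. We work in its span.

Apply Lemma 5 with $m=\alpha^2(n-\rho)/1700$. Since $n-\rho\ge n/3$, we obtain a subspace $S$ and a bound
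$$B=3(1+n/m)\le16000/\alpha^2 .$$
Choose a basis of $S$ among the members, and extend it by a set $I$ of members to a basis of the whole span.

For $i\in I$, the dual basis vector $x_i$ is a vertex orthogonal to $S$. By Lemmas 1 and 5, at most $B/\alpha^2$ members have a non-zero inner product with $x_i$. That inner product is the coefficient of $w_i$ when the member is expanded in the basis.

So the $n-\rho$ members outside the basis have at most $\rho B/\alpha^2$ non-zero coefficients on $I$ in total. At least half of these members have at most
$$\frac{2\rho B}{\alpha^2(n-\rho)}\le\frac{4B}{\alpha^2}$$
such coefficients each. Call them *short*.

Contract $I$. The short members become an $\alpha$-separated family of rank at most $\dim S\le m$. Their number is at least $(n-\rho)/2>800m/\alpha^2$, so by Theorem 1 this family is not simple.

Thus one short member, or a non-trivial combination of two, lies in the span of $I$. Its expansion uses at most $8B/\alpha^2$ members of $I$. This is a linear dependency among at most $2+8B/\alpha^2\le130000/\alpha^4$ rows. ∎

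### C. The Size of the Model and the Examples Revisited

A redundant dictionary can have exponentially many analysis subspaces, even for $r=1$. A large ROPP constant rules this out.

**Theorem 4.** If $\alpha_r\ge\alpha$ and $\alpha^2\ge36r/d$, then
$$N_r\le\left(\frac{700\,d}r\right)^{2\pi r/\alpha^2}.$$

The number of rows does not appear. An orthonormal basis has $\binom dr$ subspaces, and a dictionary with constant $\alpha$ can have only a fixed power of that number.

*Proof.* Suppose that a set $I$ of $h$ rows is *shattered*, meaning that each of its subsets is the intersection of $I$ with the co-support of some $r$-dimensional analysis subspace.

For signs $\varepsilon\in\{\pm1\}^I$, choose such a subspace $V$ whose co-support meets $I$ in $\{j:\varepsilon_j=-1\}$. Let $x$ be a standard Gaussian vector in $V$. Then $w_j^Tx=0$ when $\varepsilon_j=-1$, and $\mathbb E|w_j^Tx|\ge\alpha\sqrt{2/\pi}$ when $\varepsilon_j=1$. Since $\mathbb E\|x\|\le\sqrt r$,
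$$\alpha\sqrt{2/\pi}\;\#\{j:\varepsilon_j=1\}\le\sqrt r\,\sup_{\|y\|\le1}\sum_{j\in I}\varepsilon_j|w_j^Ty| .$$

Average this over uniform signs. The contraction inequality [7, Lemma 26.9] states that applying a $1$-Lipschitz function to each coordinate does not increase the expected supremum of a Rademacher sum. We may therefore drop the absolute values, and obtain
$$\frac{\alpha h}{\sqrt{2\pi}}\le\sqrt r\;\mathbb E\Big\|\sum_{j\in I}\varepsilon_jw_j\Big\|\le\sqrt{rh}.$$
Hence $h\le h_0:=2\pi r/\alpha^2$, and $h_0\le p$ by the hypothesis.

By the Sauer–Shelah lemma [7, Lemma 6.10], a family of subsets of $p$ points that shatters no set larger than $h_0$ has at most $\sum_{i\le h_0}\binom pi\le(ep/h_0)^{h_0}$ members. Theorem 2 gives $p\le1600d/\alpha^2$, so $ep/h_0\le700d/r$. ∎

Now let $y=x+z$, where $x$ lies in an unknown $r$-dimensional analysis subspace and $z\sim N(0,\sigma^2I)$. The analysis pursuit problem of [4] asks for the point $\hat x$ nearest to $y$ in the union of these subspaces. An oracle that knows the subspace has mean squared error $r\sigma^2$.

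**Corollary 2.** Under the hypotheses of Theorem 4,
$$\mathbb E\|\hat x-x\|^2\le C\sigma^2\,\frac r{\alpha^2}\log\frac dr ,$$
where $C$ is a universal constant. Moreover, $\hat x$ can be computed exactly with $d^{O(r/\alpha^2)}$ rank computations and projections.

*Proof.* From $\|y-\hat x\|\le\|z\|$ we get $\|\hat x-x\|^2\le2z^T(\hat x-x)$. Hence
$$\|\hat x-x\|\le2\max_V\|P_{V+\mathbb Rx}\,z\|,$$
where $V$ ranges over the $N_r$ subspaces. A chi-square variable $\chi$ with at most $r+1$ degrees of freedom has $\mathbb Ee^{\chi/4}\le2^{(r+1)/2}$. Jensen's inequality then gives
$$\mathbb E\|\hat x-x\|^2\le16\sigma^2\Big(\log N_r+\frac{r+1}2\log2\Big),$$
and Theorem 4 proves the first claim.

The flats of a given rank in a matroid can be listed with a number of independence tests that is polynomial in their number and in the size of the ground set [8]. List those of rank $d-r$, project $y$ onto each orthogonal complement, and keep the nearest projection. Theorems 2 and 4 bound the cost. ∎

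The equal-sum dictionaries show that these bounds have the right order. With $\alpha^2=1/m$, Proposition 2 gives
$$\log N_r\ge\frac r{\alpha^2}\log\frac{\alpha^2d}r .$$
Their model also contains every signal with one spike of a common height in each of the $rm$ groups. Choose the spike positions independently and uniformly, with height a small multiple of $\sigma\sqrt{\log L}$. By Fano's inequality, any estimator then has error at least $c\sigma^2\log L$ in each group, and so at least $c\sigma^2rm\log L$ in total. For these sizes, the exponent in Theorem 4 and the error in Corollary 2 are thus optimal up to constants whenever $\alpha^2\ge\sqrt{r/d}$.

The finite-difference dictionary for images lies at the other extreme. Its redundancy is about $2$, so Theorem 2 would allow a constant $\alpha_r$. For small $r$, however, Eq. (1) with two large parts shows that $\alpha_r^2$ is of order $1/d$.

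Theorem 4 explains this gap. The dictionary has exponentially many low-dimensional subspaces [9], and any dictionary with $\log N_r\ge cd$ must have $\alpha_r^2=O((r/d)\log(d/r))$. For fixed $r$, finite differences are therefore within a logarithmic factor of the best constant available to a model of that size.

## V. Relation to Existing Results

The ROPP and the question of its relation to linear dependencies are due to Peleg and Elad [4]. We use only their definition. The product form of their success bound relies on a reversed Šidák inequality that fails for some covariances, as van Handel's example in [10] shows. Nothing here depends on that step.

The constant $\alpha_1$ is known in linear programming as the $\delta$-distance [11], [12]. The number of non-parallel rows that it permits has been studied through the circuit imbalance $\kappa\le1/\delta$. Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [13] proved $p\le\pi d^4\kappa$. Kroeker and Lund [14] give further bounds in terms of $\kappa$, and Pribytkova et al. [15] prove a bound $O(d^2\Delta)$ for $\Delta$-modular integer matrices.

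No bound in terms of $\kappa$ or $\Delta$ alone can be linear in $d$, because the complete graph has $\kappa=\Delta=1$ and $d(d+1)/2$ rows. To our knowledge, Theorem 1 is the first bound for the $\delta$-distance that is linear in the dimension, and no such bound was known for $r>1$.

Several ingredients have earlier sources. Comparing the volume of a cone with its boundary is central to [12]. In Lemma 2 we use a density that is exponential on each cone, which makes the comparison free of dimensional loss. Lemma 3 is an averaged Sylvester–Gallai inequality of the kind studied in [13], [14], [16], and its proof uses the radial isotropic position of Barthe and Forster [17]. The potential in Lemma 4 follows the barrier and online row-sampling methods of [18]. The shattering bound in Theorem 4 is the usual margin argument of learning theory [7], and the error estimate in Corollary 2 is standard once $N_r$ is known.

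Within the analysis literature, Giryes, Plan and Vershynin [9] showed that $r$ alone does not control stable recovery. Projection onto the co-sparse set is NP-hard in general [19], and good projections for general dictionaries were posed as an open problem in [20]. Corollary 2 gives a condition on the dictionary under which, for subspaces of fixed dimension, the pursuit is both accurate and tractable.

Elad, Milanfar and Rubinstein [2] observed that rewriting an analysis model in synthesis form may require exponentially many atoms. Every $r$-dimensional analysis subspace is spanned by $r$ vertices. By Theorem 4, a model with constant $\alpha_1$ is therefore contained in an $r$-sparse synthesis model with polynomially many atoms.

## VI. Conclusions

We have found the order of the largest ROPP constant for every size with $p\le d^2/(2r)$. We have also shown that the two design goals of [4] are linked, since a redundant dictionary cannot have a large ROPP constant without short linear dependencies. The price of a large constant is a small model, with $\log N_r=O(r\alpha_r^{-2}\log(d/r))$. Three questions remain open.

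1. Is the term $r/d$ in Theorem 2 needed for small $r$? We have not determined the optimal constant when $p$ is much larger than $d^2/r$.
2. What is the true dependence of the spark on the ROPP constant? We do not claim that the exponent $4$ in Theorem 3 is sharp. A logarithmic bound for $r=1$ would be closely related to the conjecture of Balan and Wang [21] on the instability of frames in general position.
3. Is the largest value of $\alpha_1^2\,p/d$ equal to $1+o(1)$ as the redundancy grows? Complete-graph blocks give $1$, and Corollary 1 gives the upper bound $2$ for tight frames.
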